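# Nearly Optimal Greedy Sequences for Transportation Problems and Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoffman determined when a fixed order of the routes makes the greedy algorithm optimal for all supplies and demands. We study when a fixed order can be nearly optimal, for costs given by the distances in a finite connected unweighted graph. The answer is governed by the Gromov hyperbolicity δ of the graph. For the best order, the worst-case loss per unit shipped is Θ(δ), up to an additive constant. Some order has approximation ratio O(1 + δ^β), where β = 1 − log₃2 ≈ 0.369, and no smaller exponent is valid for all graphs. This order is symmetric: it examines the two directions of each route consecutively. Conversely, on every graph, every symmetric order has ratio Ω(log δ / log log δ). Thus a class of graphs has symmetric orders of bounded ratio if and only if its hyperbolicity is bounded.

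## 1 Introduction

In the transportation problem, goods held at a number of sources must be delivered to a number of destinations at the least total cost. The simplest heuristic fixes an order of the source–destination pairs, which we call *routes*. It passes through them once and ships as much as it can on each. The order may depend on the costs, but not on the supplies and demands, so a single order serves all problems with the same costs.

Hoffman [8] characterized the orders for which this greedy algorithm is always optimal. Alon, Cosares, Hochbaum and Shamir [3] showed how to find such an order when one exists. The theory was extended to forbidden routes by Shamir and Dietrich [14], and to general networks by Adler, Hoffman and Shamir [1]. Adler and Shamir [2] treated the algorithm as a vertex elimination guided by the order, and obtained optimal bases and certificates of infeasibility from it.

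Most cost matrices have no such order, and one would like to know how well the best order does. Three facts are known for metric costs. On a tree, some order is always optimal. For a general metric on n points, random tree embeddings [6] therefore give a random order whose expected ratio on each fixed problem is O(log n); this gives no guarantee for any single order on all problems. Finally, the *minimum cost rule*, which takes the shortest route first, was analyzed for matchings by Reingold and Tarjan [13]. Its worst ratio on u pairs has order u^{log₂(3/2)}. More recent work treats the minimum cost rule under concave costs [12], and bounds the error caused by violations of the Monge inequalities [11]. These results concern particular rules. They do not say which metrics have a good order.

We take up this question for the shortest-path metric of a finite connected unweighted graph. The relevant parameter turns out to be Gromov's hyperbolicity δ [7], which is zero for trees and large for long cycles and large square grids. Our results are these:

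- In section 3 we construct an order that loses at most 4δ per unit shipped, and an order with ratio O(1 + δ^β), where β = 1 − log₃2. Both are *symmetric*: the routes xy and yx are always consecutive.
- In section 4 we show that if any order loses at most λ per unit, then δ = O(λ + 1). So for graph metrics, an approximate form of Hoffman's condition is equivalent to hyperbolicity.
- In section 5 we show that on every graph, every symmetric order has ratio Ω(log δ / log log δ). Hence a class of graphs has symmetric orders of bounded ratio exactly when its hyperbolicity is bounded.
- In section 6 we show that the exponent β is optimal, even among orders that are not symmetric. The same graphs show that, in terms of the number of units shipped, no choice of a fixed order improves on the worst-case ratio of the minimum cost rule by more than a constant factor.

The closest geometric precedent that we know is due to Chalopin, Chepoi, Papasoglu and Pecatte [5]. They characterize hyperbolicity by orders of the vertices that arise in a pursuit game. Like them, we pass through a linear isoperimetric inequality in section 4. The exponent in section 3 and the recursive pattern in section 6 originate in [13].

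## 2 Preliminaries

Let $G$ be a finite connected graph with vertex set $V$. Let $d(x,y)$ be the number of edges in a shortest path from $x$ to $y$. Every vertex serves both as a source and as a destination. A *route* is an ordered pair $ij\in V\times V$, and shipping one unit on it costs $d(i,j)$. The word *edge* always refers to the graph.

A *problem* $e$ consists of supplies $e_i^+\ge0$ and demands $e_j^-\ge0$ with a common total $|e|$. Its optimal value is

$$\mathrm{opt}(e)=\min\Big\{\sum_{ij}d(i,j)x_{ij}\ :\ \sum_jx_{ij}=e_i^+,\ \ \sum_ix_{ij}=e_j^-,\ \ x\ge0\Big\}.$$

We write $\mathrm{opt}_K(e)$ when $d$ is replaced by another cost function $K$.

A *sequence* $S$ is an order of all the routes. We write $ij\preceq kl$ if $ij$ precedes or equals $kl$. The sequence is *symmetric* if $ij$ and $ji$ are consecutive whenever $i\ne j$. A symmetric sequence is thus an order of the unordered pairs.

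```
algorithm GREEDY(S);
begin
   for each route ij, in the order S, do
      ship on ij the smaller of the supply at i and the demand at j,
      and subtract that amount from both
end
```

Once a route has been examined, its source or its destination is exhausted. Hence the algorithm ends with a feasible solution, whose cost we denote by $\mathrm{gr}_S(e)$.

The *loss* $\lambda(S)$ is the least $\lambda$, and the *ratio* $\alpha(S)$ is the least $\alpha\in[1,\infty]$, such that for all problems $e$,

$$\mathrm{gr}_S(e)\le \mathrm{opt}(e)+\lambda|e|,\qquad \mathrm{gr}_S(e)\le\alpha\cdot\mathrm{opt}(e).$$

**The Hoffman defect.** $\Delta(S)$ is the maximum of

$$d(i,j)+d(k,l)-d(i,l)-d(k,j)$$

over all $i,j,k,l$ with $ij\preceq il$ and $ij\preceq kj$.

The expression vanishes if $i=k$ or $j=l$, so $\Delta(S)$ is a non-negative integer. Hoffman's theorem [8] says that $\lambda(S)=0$ if and only if $\Delta(S)=0$.

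**Hyperbolicity.** The *Gromov product* with base $o$ is

$$(x|y)_o=\tfrac12\big(d(o,x)+d(o,y)-d(x,y)\big).$$

The *hyperbolicity* $\delta=\delta(G)$ is the least number such that for all $o,x,y,z\in V$,

$$(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta. \tag{2.1}$$

Clearly $\delta$ is at most the diameter of $G$. Throughout, $\gamma=\log_32$ and $\beta=1-\gamma$.

Our lower bounds use the first of the next two lemmas. Our upper bounds use the second, which is Hoffman's exchange argument with an error term.

**Lemma 2.1** *Let $s_1t_1,\dots,s_qt_q$ be routes with distinct sources and distinct destinations. Suppose that $s_it_i$ precedes both $s_it_j$ and $s_jt_i$ whenever $i<j$. Put a unit supply at each $s_i$ and a unit demand at each $t_i$. Then GREEDY ships one unit on each $s_it_i$.*

**Proof.** A route $s_it_j$ with $i\neq j$ is preceded by the listed route of index $\min\{i,j\}$. So the first shipment is made on a listed route. Remove that route from the list and use induction. ■

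**Lemma 2.2** *Let $K$ be a cost function and let $D\ge0$. Let $e'$ result from $e$ by shipping $\xi=\min\{e_i^+,e_j^-\}$ on $ij$. Suppose that*

$$K_{ij}+K_{kl}\le K_{il}+K_{kj}+D$$

*whenever $e_k^+>0$ and $e_l^->0$. Then $\xi K_{ij}+\mathrm{opt}_K(e')\le\mathrm{opt}_K(e)+D\xi$.*

**Proof.** Take an optimal solution $x$ for $e$. While $x_{ij}<\xi$, there are $l\ne j$ and $k\ne i$ with $x_{il},x_{kj}>0$. Move the amount $\min\{x_{il},x_{kj}\}$ from these two routes to $ij$ and $kl$. Each move empties another route at $i$ or at $j$, so we eventually reach $x_{ij}=\xi$. The total amount moved is at most $\xi$, so the cost rises by at most $D\xi$. The shipments on the routes other than $ij$ now solve $e'$. ■

## 3 Sequences from Gromov Products

We first show that the defect determines the loss to within a factor of two.

**Proposition 3.1** *Every sequence satisfies $\Delta(S)/2\le\lambda(S)\le\Delta(S)$.*

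**Proof.** Suppose GREEDY makes a positive shipment on $ij$, at a time when $k$ has positive supply and $l$ has positive demand. Neither $il$ nor $kj$ can have been examined earlier. So Lemma 2.2 applies with $K=d$ and $D=\Delta(S)$. Summing over the shipments gives the upper bound.

If $\Delta(S)>0$, take $i,j,k,l$ attaining it. Lemma 2.1, applied to the list $ij,kl$, gives a problem with two units on which GREEDY loses $\Delta(S)$. ■

Fix a vertex $o$. A *Gromov sequence* is a symmetric sequence that lists the routes $ij$ by non-increasing $(i|j)_o$.

**Proposition 3.2** *A Gromov sequence has loss at most $4\delta$.*

**Proof.** We omit the base $o$. Let $ij\preceq il$ and $ij\preceq kj$, so that

$$(i|j)\ge\max\{(i|l),(k|j)\}.$$

Applying (2.1) twice, along $k,j,i,l$, gives

$$(k|l)\ge\min\{(i|l),(k|j)\}-2\delta.$$

Add the two inequalities. The distances from $o$ cancel, leaving $d(i,j)+d(k,l)\le d(i,l)+d(k,j)+4\delta$. Now apply Proposition 3.1. ■

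A loss of $4\delta$ per unit costs only a constant factor when every unit must travel at least $\delta$. We therefore treat the shorter routes first, by the minimum cost rule.

**Theorem 3.3** *Let $R=\max\{1,\lceil\delta\rceil\}$. There is a symmetric sequence with ratio at most $22R^{\beta}$.*

**Proof.** List the routes of length at most $R$ by non-decreasing length, keeping opposite routes together. Follow them by the remaining routes, in the order of a Gromov sequence. Given $e$, let $c_1$ and $c_2$ be the costs incurred in these two phases. Let $e'$ be the problem left after the first phase.

If $0\le a\le b$, then

$$(2a+b)^\gamma\le a^\gamma+b^\gamma. \tag{3.1}$$

Indeed, equality holds at $b=a$ because $3^\gamma=2$, and $(2a+b)^\gamma-b^\gamma$ does not increase with $b$.

Put $K=d^\gamma$. Consider a positive shipment on $ij$ in the first phase. Let $k$ have positive supply and $l$ positive demand, and let $a\le b$ be the two numbers $d(i,l)$ and $d(k,j)$. Then $d(i,j)\le a$, so $d(k,l)\le2a+b$. By (3.1), $K_{kl}\le K_{il}+K_{kj}$. Lemma 2.2 with $D=K_{ij}$ now shows that $\mathrm{opt}_K$ of the remaining problem never increases during the first phase. Initially it is at most $\mathrm{opt}(e)$, since distances are integers.

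For $1\le t\le R$, let $F_t$ be the amount still unshipped after all routes shorter than $t$ have been examined. Every remaining source is then at distance at least $t$ from every remaining destination. Hence $F_t\,t^\gamma\le\mathrm{opt}(e)$, and

$$c_1\le\sum_{t=1}^RF_t\le\frac{R^\beta}{\beta}\,\mathrm{opt}(e)\le2.75\,R^\beta\,\mathrm{opt}(e).$$

By the triangle inequality, Lemma 2.2 also applies to every shipment with $K=d$ and $D=2d(i,j)$. This gives $\mathrm{opt}(e')\le\mathrm{opt}(e)+c_1$.

All routes usable in $e'$ are longer than $R$. So $|e'|\le\mathrm{opt}(e')/R$, and the second phase acts on $e'$ exactly as the full Gromov sequence would. By Proposition 3.2,

$$c_2\le\mathrm{opt}(e')+4\delta|e'|\le5\,\mathrm{opt}(e').$$

Therefore $c_1+c_2\le5\,\mathrm{opt}(e)+6c_1\le22R^\beta\,\mathrm{opt}(e)$. ■

## 4 Small Loss Implies Hyperbolicity

Both of our converse results use a cycle that witnesses large hyperbolicity. The next two lemmas produce it. They follow standard arguments (compare [4, ch. III.H]), and we include the proofs for completeness.

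A *triangle* consists of three vertices and three shortest paths $[x,y]$, $[y,z]$, $[x,z]$ joining them. Let $\rho$ be the least integer such that, in every triangle, each vertex of each side is within distance $\rho$ of the union of the other two sides.

**Lemma 4.1** $\delta\le3\rho+\frac12$.

**Proof.** We first show that for any shortest path $[x,y]$,

$$(x|y)_o\le d(o,[x,y])\le(x|y)_o+2\rho+\tfrac12. \tag{4.1}$$

The left inequality follows from the triangle inequality. For the right one, form a triangle with $o$. There are equal or consecutive vertices $u,v$ on $[x,y]$ such that $u$ is within $\rho$ of $[o,x]$ and $v$ is within $\rho$ of $[o,y]$. Then

$$d(o,x)\ge d(o,u)+d(u,x)-2\rho,\qquad d(o,y)\ge d(o,v)+d(v,y)-2\rho.$$

Adding these, and using $d(u,x)+d(v,y)\ge d(x,y)-1$, proves (4.1).

For any triangle $xyz$ we now have

$$\min\{(x|y)_o,(y|z)_o\}\le d(o,[x,y]\cup[y,z])\le d(o,[x,z])+\rho\le(x|z)_o+3\rho+\tfrac12.\ \ ■$$

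**Lemma 4.2** *If $\rho\ge1$, then $G$ has a simple cycle $Z$ of length $n$, where $4\rho\le n\le30\rho$, with the following properties:*

*(i) $Z$ contains a shortest path $W$ of length $2\rho$, whose midpoint we denote by $p$.*

*(ii) Every vertex of $Z$ outside $W$ is at distance at least $\rho$ from $p$.*

**Proof.** Take a triangle $xyz$ and a vertex $p\in[x,y]$ at distance exactly $\rho$ from $[x,z]\cup[y,z]$. Let $W$ be the part of $[x,y]$ within distance $\rho$ of $p$. Call a walk *remote* if all its vertices are at distance at least $\rho$ from $p$. The sides $[x,z]$ and $[y,z]$ are remote.

It suffices to join the ends of $W$ by a remote walk of length at most $28\rho$. Such a walk contains a simple path with the same ends. That path has length at least $2\rho$ and avoids the interior of $W$.

Let $x'$ be the vertex between $p$ and $x$ at distance $\min\{2\rho,d(p,x)\}$ from $p$. Let $u$ be a vertex of $[x,z]\cup[y,z]$ nearest to $x'$. A shortest path from $x'$ to $u$ has length at most $\rho$. It is remote, because either $x'=x=u$ or $d(p,x')=2\rho$. Thus one end of $W$ is joined to $u$ by a remote walk of length at most $2\rho$, and $d(p,u)\le3\rho$. Define $v$ in the same way from the other end of $W$. Then $d(u,v)\le6\rho$.

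It remains to join $u$ to $v$ by a remote walk of length at most $24\rho$. Let $[u,z]$ and $[v,z]$ be subpaths of the two remote sides. If $d(u,z)\le8\rho$, their union is such a walk.

Otherwise let $u'\in[u,z]$ be at distance $8\rho$ from $u$. It is at distance at least $2\rho$ from any shortest path $[u,v]$, so it is within $\rho$ of some $v'\in[v,z]$. A shortest path from $u'$ to $v'$ is remote, since $d(p,u')\ge5\rho$. The walk through $u,u',v',v$ has length at most $8\rho+\rho+15\rho$. ■

For a closed walk $Q=(x_0,\dots,x_\ell=x_0)$ and functions $f,g$ on $V$, define the signed area

$$A(Q)=\sum_{i=0}^{\ell-1}\frac{f(x_i)+f(x_{i+1})}2\,\big(g(x_{i+1})-g(x_i)\big).$$

The next lemma shows that a sequence with small defect provides a local shortcut in every long closed walk. In this respect Hoffman's condition acts like Dehn's algorithm in group theory.

**Lemma 4.3** *Let $S$ be a sequence and let $r=\max\{1,\Delta(S)\}$. Suppose $f$ and $g$ change by at most 1 along each edge. Then every closed walk $Q$ of length $\ell$ satisfies $|A(Q)|\le56\,r\ell$.*

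**Proof.** Subtracting a constant from $f$ does not change $A(Q)$, and $|f(x_i)-f(x_0)|\le\min\{i,\ell-i\}$. Hence

$$|A(Q)|\le\ell^2/4. \tag{4.2}$$

This settles the case $\ell<4r$. We continue by induction on $\ell$.

If $\ell\ge4r$, divide $Q$ into $2\lfloor\ell/(2r)\rfloor$ pieces, each of length between $r$ and $2r$. Regard the division points alternately as sources and destinations. Each piece then determines a route. Choose a piece whose route $ij$ is earliest in $S$.

Let the two neighboring pieces have routes $il$ and $kj$, and lengths $\ell_1$ and $\ell_2$. The definition of the defect and the triangle inequality give, respectively,

$$d(k,l)\le\ell_1+\ell_2+r-d(i,j),\qquad d(k,l)\le\ell_1+\ell_2+d(i,j).$$

Hence $d(k,l)\le\ell_1+\ell_2+r/2$.

Replace these three pieces by a shortest path between $l$ and $k$. The new closed walk $Q'$ has length at most $\ell-r/2$. The difference $A(Q)-A(Q')$ is the area of a closed walk of length at most $10.5r$. By (4.2), its absolute value is at most $28r^2$. Therefore

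$$|A(Q)|\le56r(\ell-r/2)+28r^2=56\,r\ell.\ \ ■$$

**Theorem 4.4** *Every sequence $S$ satisfies $\delta\le5041\max\{1,2\lambda(S)\}$. Consequently*

$$1+\min_S\lambda(S)=\Theta(1+\delta),$$

*with absolute constants.*

**Proof.** We may assume $\rho\ge1$, by Lemma 4.1. Take $Z$, $W$ and $p$ from Lemma 4.2, and let $q$ be an end of $W$. Put

$$f(x)=\max\{0,\rho-d(p,x)\},\qquad g(x)=d(q,x).$$

Edges of $Z$ outside $W$ contribute nothing to $A(Z)$. Along $W$, starting from $q$, the function $g$ increases by 1 at each step, while $f$ rises linearly from 0 to $\rho$ and falls back to 0. So $|A(Z)|=\rho^2$.

Lemma 4.3 gives $\rho^2\le56r\cdot30\rho$, that is, $\rho\le1680r$. The first claim follows from Lemma 4.1 and Proposition 3.1. The second follows from the first and Proposition 3.2. ■

## 5 Vertex Elimination on a Cycle

A large loss need not mean a large ratio, since the problem that exhibits the loss may have a large optimum. We now construct a problem whose greedy cost is of order $\rho$ or more, and whose optimum is much smaller.

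In this section $S$ is a symmetric sequence and $\delta\ge31$, so that $\rho>10$. Take $Z$, $W$, $p$ and $n$ from Lemma 4.2, and put

$$m=\lfloor\rho/2\rfloor,\qquad\varepsilon=\frac{\ln\ln n}{\ln n}.$$

Since $n\ge40$, we have $\varepsilon<1$ and $n^{-\varepsilon}=1/\ln n\le\varepsilon$.

Mark the $2m$ edges of $W$ nearest to $p$. An *arc* is a subpath of $Z$, and its *weight* is the number of marked edges in it.

**Lemma 5.1** *For distinct vertices $x,y$ of $Z$, one of the two arcs joining them has weight at most $d(x,y)$.*

**Proof.** If neither vertex is interior to the marked path, one arc has weight zero. If both lie on $W$, the arc inside $W$ has length $d(x,y)$. In the remaining case we may assume that $x$ is interior to the marked path and $y\notin W$. Then one arc has weight $m-d(p,x)$, while $d(x,y)\ge\rho-d(p,x)$. ■

We eliminate vertices of $Z$ in an order guided by $S$. The vertices not yet eliminated are called *sites*, and the arcs between consecutive sites are called *cells*.

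The procedure records arcs of two kinds. A *closed* arc is permanent and contains no site. An *open* arc is provisional: exactly one of its vertices is a site, and that vertex is an end of the arc, called its *anchor*.

An edge of $Z$ is *covered* if it lies in a closed arc. An uncovered edge is *hidden* if it lies in an open arc. The *mass* of a cell is the number of its edges that are neither covered nor hidden.

Covering an arc will save its length in the optimal solution. Closing an arc, however, merges the two neighboring cells. The procedure therefore closes an arc only when the saving is large compared with the masses of these cells.

```
algorithm COVER(S);
begin
   make every vertex of Z a site;
   while every cell has weight less than m/4 do
   begin
      let {s,t} be the earliest pair of distinct sites in S;
      let B be an arc of least weight joining s and t;
      if B has weight at least m/4 then stop;
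      cancel every open arc anchored at a site of B, including s and t;
      let A and C be the cells outside B at s and at t, with masses a and c;
      if a < c then exchange the names of s and t, A and C, a and c;
      let w be the number of uncovered edges in B;
      eliminate t and all sites interior to B;
      if w ≤ a^(1+ε) / (4 n^ε) then record B as open, with anchor s
      else eliminate s and record B as closed
   end
end
```

Whenever $B$ is chosen, the complementary arc has weight at least $m$, so it contains at least five cells. In particular, $A$ and $C$ are disjoint. Each completed iteration eliminates a site, so the procedure terminates.

Each site anchors at most one open arc. Since $B$ is always a union of cells, any two closed arcs are nested or vertex-disjoint.

**Lemma 5.2** *Initially, and after each completed iteration, every cell has fewer than $18\varepsilon n$ uncovered edges.*

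**Proof.** The following invariant holds.

(∗) An open arc hides at most $b^{1+\varepsilon}/(4n^\varepsilon)$ edges, where $b$ is the current mass of the cell on the other side of its anchor.

It is true when the arc is recorded. If the arc survives a later iteration, its anchor is not in $B$. The cell on the other side of the anchor is then either unchanged, or is $A$ or $C$ and is replaced by a cell of no smaller mass. So (∗) is preserved.

Let $\Psi$ be the sum of $(\text{mass})^{1+\varepsilon}$ over all cells. Initially $\Psi=n$. We follow its change during one iteration.

Suppose an open arc anchored at $s$ and lying in $A$ is cancelled. Let $b$ be the mass, before the iteration, of the cell of $B$ at $s$. The derivative of $x^{1+\varepsilon}$ on $[0,n]$ is at most $2n^\varepsilon$. So by (∗), the term of $A$ increases by at most $b^{1+\varepsilon}/2$. The same holds at $t$. All edges of $B$ become hidden or covered, so the terms of the cells of $B$ disappear from $\Psi$. This pays for both increases, even when $B$ is a single cell.

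If $B$ is recorded as open, the resulting cells $A$ and $B\cup C$ have masses $a$ and $c$, and there is no further change. If $B$ is closed, there is one new cell, of mass $a+c$. As $c\le a$, the further increase is

$$(a+c)^{1+\varepsilon}-a^{1+\varepsilon}-c^{1+\varepsilon}\le(2^{1+\varepsilon}-2)\,a^{1+\varepsilon}\le2\varepsilon\, a^{1+\varepsilon}<8\varepsilon n^\varepsilon w.$$

In this case $w$ edges become covered, and an edge becomes covered only once. Hence at all times

$$\Psi\le n+8\varepsilon n^{1+\varepsilon}\le9\varepsilon n^{1+\varepsilon}.$$

Since $1/(1+\varepsilon)\ge1-\varepsilon$ and $\varepsilon^{-\varepsilon}\le\exp(1/\mathrm e)<1.45$, every mass is at most

$$(9\varepsilon)^{1/(1+\varepsilon)}\,n\le9\varepsilon^{1-\varepsilon}n<13.1\,\varepsilon n.$$

By (∗), an open arc hides at most $\Psi/(4n^\varepsilon)\le9\varepsilon n/4$ edges. A cell contains at most two open arcs, and the lemma follows. ■

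**Theorem 5.3** *If $\delta\ge31$, then every symmetric sequence $S$ satisfies*

$$\alpha(S)\ge\frac{\ln\delta}{13000\,\ln\ln\delta}.$$

**Proof.** Run COVER. We choose an arc $P$, whose ends are sites, according to how the procedure ends.

*Case I: a cell has weight at least $m/4$.* Let $P$ be this cell. It was just formed from at most three arcs, each of weight less than $m/4$, so its weight is less than $m$. By Lemma 5.1, its ends are at distance at least $m/4$.

*Case II: the arc $B$ has weight at least $m/4$.* Then $d(s,t)\ge m/4$ by Lemma 5.1. Let $P$ consist of $B$ and the two cells adjacent to it. Regard $B$ as one more closed arc, recorded last.

In both cases $P$ has fewer than $36\varepsilon n$ uncovered edges, by Lemma 5.2.

Traverse $P$ from one end $x$ to the other end $y$. The maximal closed arcs in $P$ are vertex-disjoint and contain neither $x$ nor $y$. For each of them, put a unit supply at its first vertex and a unit demand at its last. Put a unit demand at $x$ and a unit supply at $y$. Call this problem $e$.

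Demands and supplies alternate along $P$. Serving each demand from the next supply uses only uncovered edges, each once. Hence $\mathrm{opt}(e)<36\varepsilon n$.

List the routes of the maximal closed arcs in the order in which the arcs were recorded, and put $yx$ last. When one of these arcs was recorded, its ends formed the earliest pair of distinct sites. At that time the ends of all later routes in the list were still sites. As $S$ is symmetric, the direction of a route does not affect these comparisons. So Lemma 2.1 applies, and GREEDY uses every listed route.

One listed route has length at least $m/4\ge\rho/12$. Since $n\le30\rho$,

$$\alpha(S)\ge\frac{\rho/12}{36\varepsilon\cdot30\rho}=\frac{\ln n}{12960\,\ln\ln n}.$$

Finally, $n\ge4\rho\ge\delta$, and $\ln x/\ln\ln x$ is increasing for $x\ge16$. ■

Theorems 3.3, 4.4 and 5.3 together give our characterization.

**Corollary 5.4** *For a class of finite connected graphs, the following are equivalent:*

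*(a) The graphs have uniformly bounded hyperbolicity.*

*(b) The graphs have sequences of uniformly bounded loss.*

*(c) The graphs have symmetric sequences of uniformly bounded ratio.*

## 6 Optimality of the Exponent

We now show that Theorem 3.3 is tight as a function of $\delta$. The example of Reingold and Tarjan [13] lies on a line, where another sequence is optimal. We use an expander of large girth to force a similar pattern on every sequence.

We need two published facts.

- There are arbitrarily large $D$ with the following property. There are connected $D$-regular graphs, of arbitrarily large order and girth, in which every adjacency eigenvalue other than the largest has absolute value at most $2\sqrt D$. The non-bipartite Ramanujan graphs of [10] are examples.
- In such a graph on $N$ vertices, for any vertex sets $X$ and $Y$, the number of adjacent pairs in $X\times Y$ is at least $D|X||Y|/N-2\sqrt D\,N$. This follows from the expander mixing lemma [9].

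**Theorem 6.1** *For every $k\ge1$ there is a connected graph of diameter at most $6\cdot3^k$ with the following property. For every sequence $S$, symmetric or not, there is an integral problem $e$ with*

$$|e|\le2^k,\qquad\mathrm{opt}(e)\le2^k,\qquad\mathrm{gr}_S(e)\ge3^k.$$

**Proof.** Let $L=3^k$. Choosing first $D$ and then $N$ large, we obtain a connected graph $H$ on $N\ge20k$ vertices such that:

(i) The girth of $H$ exceeds $10L$.

(ii) Every ball of radius $L$ has fewer than $N/2$ vertices.

(iii) If $|X|,|Y|\ge N/(10k)$, then $X\times Y$ contains more than $2N$ adjacent pairs.

Form $G$ by adding a new vertex and joining it to each vertex of $H$ by a separate path of length $3L$. The diameter of $G$ is at most $6L$. On the vertices of $H$ we have $d=\min\{d_H,6L\}$. Only these vertices will serve as sources and destinations. Let $S$ be any sequence.

*Selecting routes.* Put $\mu=\lfloor N/(4k)\rfloor$, so that $\mu/2\ge N/(10k)$. For $h=0,\dots,k-1$ in turn, do the following $\mu$ times: select the earliest route of length at least $3^h$ whose source and destination are both unused, and declare them used. The two roles of a vertex are counted separately. Let $M_h$ be the set of routes selected at level $h$.

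At least $3N/4$ sources and $3N/4$ destinations remain unused throughout. So by (ii), a route is always available. Fix a shortest path in $H$ for each selected route.

*Linking routes.* Consider a step along an edge of $H$, from a destination $t$ to a source $s$. Call it *bad* if it reverses the last edge of the selected path ending at $t$, or the first edge of the selected path starting at $s$. There are at most $2N$ bad steps. By (iii), any $\mu/2$ or more destinations have a step that is not bad to any set of $\mu/2$ or more sources.

Let $q=2^k$, and let $\nu(i)$ be the exponent of 2 in $i$. We claim that there are vertices

$$t_0,\ s_1,t_1,\ \dots,\ s_{q-1},t_{q-1},\ s_q$$

such that $t_0$ is an unused destination, $s_q$ is an unused source, $s_it_i\in M_{\nu(i)}$ for $0<i<q$, and each step from $t_{i-1}$ to $s_i$ is along an edge and is not bad.

Indeed, suppose that at least $\mu/2$ destinations can occur as $t_{i-1}$ in an initial segment of such a list. This is true for $i=1$. Then fewer than $\mu/2$ sources of $M_{\nu(i)}$ are unreachable from them. So at least $\mu/2$ destinations can occur as $t_i$. In the same way, a last step reaches an unused source.

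Joining these steps by the fixed paths gives a walk in $H$ that never backtracks.

*Choosing a block.* A *block of level $h$* is the part of the walk from $t_a$ to $s_{a+2^h}$, where $2^h$ divides $a$. A block of level 0 is a single edge. A block of level $h+1$ consists of two blocks of level $h$, with the path of a route of $M_h$ between them. Hence a block of level $h$ has length at least $3^h$.

Among the blocks of length at least $L$, choose one of least level $h$. Let it run from $t_a$ to $s_b$, where $b=a+2^h$. Then $h\ge1$, and the two halves of the block are shorter than $L$. For any two listed vertices $x,y$ in this block,

$$d(x,y)\ge\min\{L,\ \text{the length of the walk between }x\text{ and }y\}. \tag{6.1}$$

To see this, suppose first that the middle path has length at most $3L$. Then the block is shorter than $5L$, so it is a shortest path in $H$ by (i). Otherwise each half is a shortest path, and vertices in different halves are at distance more than $3L-2L$ in $H$. In both cases (6.1) follows. In particular, the listed vertices of the block are distinct.

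*The problem.* Put unit supplies at $s_{a+1},\dots,s_b$ and unit demands at $t_a,\dots,t_{b-1}$. Serving $t_{i-1}$ from $s_i$ costs $2^h\le2^k$ in total.

List the routes $s_it_i$, for $a<i<b$, in the order of their selection, and put $s_bt_a$ last. Consider $s_it_i$, and let $g=\nu(i)$, so that $g<h$. The source and destination of any later route in the list were unused when $s_it_i$ was selected. Their indices are multiples of $2^g$ different from $i$. So the walk from $s_i$ or $t_i$ to either of them contains a block of level $g$.

By (6.1), the two routes that cross between $s_it_i$ and the later route have length at least $3^g$. Both were therefore candidates when $s_it_i$ was selected, and both follow it in $S$. By Lemma 2.1, GREEDY uses $s_bt_a$. This route has length at least $L$, again by (6.1). ■

**Corollary 6.2** *For $x\ge1$, the supremum of $\min_S\alpha(S)$ over all connected graphs with $\delta\le x$ is $\Theta(x^\beta)$.*

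**Proof.** The upper bound is Theorem 3.3. The graphs of Theorem 6.1 have $\delta\le6\cdot3^k$, and every sequence on them has ratio at least $(3/2)^k=(3^k)^\beta$. ■

Theorem 6.1 also gives the lower bound $u^{\log_2(3/2)}$ for integral problems with at most $u=2^k$ units. Up to a constant factor, the minimum cost rule achieves this ratio on every graph, which is the bipartite form of the bound in [13]. Indeed, with $K=d^\gamma$, the argument of Theorem 3.3 shows that its $i$-th longest unit shipment has length at most $(\mathrm{opt}_K(e)/i)^{1/\gamma}$. Concavity gives $\mathrm{opt}_K(e)\le u^{1-\gamma}\mathrm{opt}(e)^\gamma$. Summing over $i$ gives the ratio $O(u^{1/\gamma-1})=O(u^{\log_2(3/2)})$.

## 7 Summary

For shortest-path costs in an unweighted graph, Hoffman's condition on four routes and Gromov's condition on four points measure the same thing. The least loss per unit of any sequence is proportional to the hyperbolicity, up to an additive constant. Symmetric sequences of bounded ratio exist exactly when the hyperbolicity is bounded. In the worst case over graphs, the best ratio grows like $\delta^{1-\log_32}$.

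Three questions remain open. First, Theorem 5.3 uses symmetry, unlike Theorems 4.4 and 6.1. We have not proved that the word "symmetric" can be removed from Corollary 5.4(c). Second, for an individual graph our bounds on the best symmetric ratio are far apart. Even for the cycle on $n$ vertices, they leave the range between $\log n/\log\log n$ and $n^{\beta}$. Third, both converse theorems use shortest paths made of unit edges. What replaces hyperbolicity for arbitrary finite metrics?
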